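# Train, Round, Repeat: Lower Bounds for Replicable Convex Optimization with Rotation-Equivariant Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora and Zhang make convex Lipschitz learning replicable by training a model and rounding it to a shared random grid. Their excess risk decays as $n^{-1/4}$. We determine how far this recipe can be improved. Training may be any rotation-equivariant computation on the whole sample, and rounding may be any computation that sees the data only through training. The two may alternate for $k$ stages, exchanging $q$ vectors each way per stage.

Let $\alpha=\sqrt d/(\rho\sqrt n)\le1$, where $d$ is the dimension and $\rho\le1/2$ is the replicability parameter. For one stage and $q\le cd$, with $c$ a small constant, the minimax excess risk is $\Theta(\sqrt\alpha)$. The known dependence on $n$ and $\rho$ is therefore optimal for one stage. When $n\le d^2/\rho^2$ and $q\le d/\log_2^4d$, the $k$-stage minimax risk is $\widetilde\Theta(\alpha^{1-2^{-k}})$ for all $k\le\log_2\log_2(1/\alpha)-O(1)$. In that regime, risk $O(\alpha)$ takes $\log_2\log_2(1/\alpha)\pm O(1)$ stages. One stage suffices if replicability is replaced by total variation stability, although the two notions are statistically equivalent for unrestricted algorithms.

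## 1 Introduction

Two groups that run the same learning code on independent samples seldom obtain the same model. A *replicable* algorithm (Impagliazzo et al., 2022) guarantees that they do, except with probability $\rho$, provided that they share a random seed.

For convex Lipschitz losses, Arora and Zhang (2026) obtain this guarantee by rounding the output of regularized empirical risk minimization (RERM). The excess risk is $\widetilde O(\sqrt d/(\sqrt\rho\,n^{1/4}))$. They attribute the slow exponent to their method, but prove no lower bound and leave such bounds open. A better optimizer, a better rounding scheme, or a second training run might seem enough to remove the loss.

Their method divides the work in a particular way. The training step sees the data but has no preferred coordinates. The rounding step has preferred coordinates but never sees the data. We show that this division is itself the obstacle. Throughout,
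$$\alpha=\frac{\sqrt d}{\rho\sqrt n}\le 1,\qquad \rho\le\frac12 .$$
We prove the following.

- **Repeated rounding.** Alternating RERM and rounding $k$ times gives excess risk $O(\alpha^{1-2^{-k}})$ (Section 3.1). This adapts a known technique and serves as our benchmark.
- **One stage.** Any rotation-equivariant training step that exchanges at most $cd$ vectors, followed by any post-processing, has risk $\Omega(\sqrt\alpha)$ if the result is replicable (Section 3.4).
- **Many stages.** If $n\le d^2/\rho^2$, the exponent $1-2^{-k}$ is optimal, even with $d/\log_2^4d$ vectors per stage, unlimited computation, and free reuse of the sample (Section 3.5).
- **Sharpness.** One stage achieves risk $O(\alpha)$ if $d$ vectors may be sent, or if only total variation (TV) stability is required (Section 3.1).

Table 1: Excess risk with rotation-equivariant training and $q$ vectors per stage.

| Guarantee | Stages | Excess risk | Conditions |
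|---|---|---|---|
| Replicable (Arora and Zhang) | 1 | $\widetilde O(d^{1/2}\rho^{-1/2}n^{-1/4})$ | $q=1$ |
| Replicable | 1 | $\Theta(d^{1/4}\rho^{-1/2}n^{-1/4})$ | $q\le cd$ |
| Replicable | $k\le\log_2\log_2\frac1\alpha-O(1)$ | $\widetilde\Theta(\alpha^{1-2^{-k}})$ | $q\le d/\log_2^4d$, $n\le d^2/\rho^2$ |
| Replicable | 1 | $O(\alpha)$ | $q=d$ |
| TV-stable | 1 | $O(\alpha)$ | $q=1$ |

## 2 Problem Setup and Preliminaries

We identify a data point $z$ with its loss $\ell(\cdot,z):\mathbb R^d\to\mathbb R$, which is convex, differentiable and 1-Lipschitz. Write $L_{\mathcal D}$ and $L_S$ for the population and empirical risks. Call $\mathcal D$ *admissible* if $L_{\mathcal D}$ has a minimizer $h^*$ with $\|h^*\|\le1$. This is the setting of Section 3.4 of Arora and Zhang (2026), normalized. An orthogonal matrix $g$ acts on data by $\ell(h,gz)=\ell(g^\top h,z)$.

**Definition 2.1** (Replicability). An algorithm $\mathcal A$ is $\rho$-replicable if, for every $\mathcal D$, two runs with a common seed $\omega$ and independent samples from $\mathcal D^n$ have equal outputs with probability at least $1-\rho$.

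**Definition 2.2** (Staged algorithm). A *$(k,q)$-algorithm* has two parties.

- The *controller* holds the seed $\omega$.
- The *trainer* holds the sample $S$ and a private tape of independent standard Gaussian vectors, redrawn in every run.

In each of $k$ stages, the controller sends $q\ge1$ vectors in $\mathbb R^d$ and a message. The trainer replies with $q$ vectors and a message. Messages are arbitrary sequences of reals. The controller then outputs a hypothesis. Every move is a Borel function of what the party holds and has received.

The trainer must be *equivariant*: applying an orthogonal $g$ to its sample, its tape and all vectors it has received applies $g$ to its reply vectors and leaves its message unchanged.

Let $\mathrm{Risk}_{k,q}$ be the infimum, over $\rho$-replicable $(k,q)$-algorithms, of the worst-case expected excess risk on admissible distributions.

The trainer can run RERM around any received vector, on any subsample and with any weights. It can also run gradient descent, SGD, momentum, Newton's method, or Langevin dynamics with private noise, and it can report loss values. The algorithm of Arora and Zhang has $k=q=1$. The model excludes coordinatewise training in a shared basis, which needs $d$ shared vectors.

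**Rounding Mechanisms.** We use two seeded maps, each moving every point by at most $r$.

1. *Ball rounding* (Charikar et al., 1998) draws a Poisson process on $\mathbb R^d\times[0,\infty)$ and maps $x$ to the earliest point within distance $r$. Two inputs $x,x'$ are separated with probability equal to the volume of the symmetric difference of their balls divided by that of the union. This is at most $2\sqrt d\,\|x-x'\|/r$.
2. *Grid rounding* (Arora and Zhang, 2026, Proposition 3.6) takes polynomial time and separates $x,x'$ with probability at most $d\|x-x'\|/(2r)$.

**Related Work.** Hopkins et al. (2024) connect replicable mean estimation to isoperimetric tilings, such as those of Kindler et al. (2012). This identifies a sample overhead of about $d/\rho^2$, which is the scale $\alpha$. Our lower bounds are polynomially larger for every fixed $k$. Bun et al. (2023) and Kalavasis et al. (2023) prove the equivalence with TV stability. Banihashem et al. (2026) give a lower bound for adaptively composing several replicable tasks, and also use a third independent run. Here there is a single task, and intermediate results need not be replicable.

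Our upper bound adapts the iterative localization of Feldman et al. (2020) from differential privacy. Doubly exponential schedules are familiar from batched bandits (Perchet et al., 2016). The lower bounds draw on three known ideas: the cost of equivariance (Ng, 2004; Abbe and Boix-Adserà, 2022), random rotation of hard instances (Woodworth and Srebro, 2016), and correlating an output with the score (Bun et al., 2014; Cai et al., 2023). We know of no earlier lower bound on the number of training stages that replicability requires.

## 3 Main Results and Techniques

Rounding to radius $r$ damages a model in the steep directions of the loss, so the model must be retrained. If the target risk is $\epsilon$, retraining can afford regularization of about $\epsilon/r^2$. Its sampling noise must then be hidden by rounding to radius about $\alpha r^2/\epsilon$. Section 3.1 turns this recursion into an algorithm. Sections 3.2–3.5 show that every staged algorithm obeys it on suitable instances. Full proofs are in Appendix A. Implicit constants are absolute unless indicated otherwise.

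### 3.1 Repeated Training and Rounding

**Algorithm 1** Train, round, repeat

> Set $x_0=0$, $\Lambda=\alpha^{-2^{-k}}$, $r_i=8^{-i}\Lambda^{1-2^i}$ and $\mu_i=4^{i+1}\alpha/r_i$.
> **for** $i=1,\dots,k$ **do**
> 1. Take a new batch $S_i$ of $n_i=\lfloor2^{-i}n\rfloor$ points.
> 2. Compute $h_i=\operatorname{argmin}_h\,L_{S_i}(h)+\frac{\mu_i}2\|h-x_{i-1}\|^2$.
> 3. Obtain $x_i$ by ball rounding $h_i$ to radius $r_i$, using a new part of the seed.
>
> **return** $x_k$.

**Proposition 3.1** (Upper bound). For all $k\ge1$, $\mathrm{Risk}_{k,1}\le130\,\alpha^{1-2^{-k}}$.

**Remark 1** (Efficient version). Grid rounding gives the same bound with $\alpha$ replaced by $d/(\rho\sqrt n)$, when this is at most 1. For $k=1$ this recovers the rate of Arora and Zhang. With $O(\log\log n)$ RERM calls it gives $O(d/(\rho\sqrt n))$, which answers their question about an efficient $n^{-1/2}$ rate.

**Remark 2** (When one stage suffices). If $q=d$, the controller can send an orthonormal basis and its seed. The trainer then runs all of Algorithm 1 in that basis. This is equivariant, so $\mathrm{Risk}_{1,d}=O(\alpha)$.

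The trainer can instead orthonormalize $d$ vectors of its private tape and extract a seed from the length of another. This gives a $(1,1)$-algorithm with risk $O(\alpha)$. Two runs sharing the tape would agree with probability at least $1-\rho$. Its output laws therefore satisfy $\mathbb E_{S,S'}\,d_{\rm TV}(\mathcal A(S),\mathcal A(S'))\le\rho$.

### 3.2 The Hard Instances

Split the coordinates into blocks of dimensions $d_0=1,d_1,\dots,d_J$ and rotate them by an orthogonal matrix $O$. This gives subspaces $V_0,\dots,V_J$ with projections $P_s$. Here $V_0=\mathbb Rb$, where $b$ is the first column of $O$.

The parameters are $\epsilon>0$, $\gamma=10^4\epsilon$, integers $1\le B_j\le d$, and scales $\sigma_{js}\in(0,1]$ with $\sigma_{j0}=\sigma_{j1}$, for $2\le j\le k+1$. A point $z\sim\mathcal D_O$ consists of independent components
$$\xi\sim\mathcal N(\gamma b,I/d),\qquad X_j=G_jA_j/\sqrt d,\qquad\text{where } A_j=\sum_s\sigma_{js}P_s$$
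and $G_j$ is a $B_j\times d$ standard Gaussian matrix. Put $\bar X_j=X_j/\max\{1,\|X_j\|_{\rm op}/3\}$ and
$$\ell(h,z)=\frac14\Big[\psi(\|h\|)-\frac{\langle\xi,h\rangle}{\|\xi\|}+\sum_{j=2}^{k+1}2^{-j}\sqrt{\epsilon^2+\|\bar X_jh\|^2}\Big].$$
Here $\psi(t)=(t-\frac12)_+^2$ for $t\le1$ and $\psi(t)=t-\frac34$ for $t\ge1$. We let the trainer see $(\xi,(X_j))$ itself, which can only help it. The matrix $g$ acts as $(g\xi,(X_jg^\top))$ and carries $\mathcal D_O$ to $\mathcal D_{gO}$.

**Lemma 3.2** (Accurate points). Suppose that $d$ exceeds an absolute constant, $\gamma\le1/8$, and $\sigma_{j0}\sqrt{B_j/d}\le\epsilon$ for all $j$. Then $\mathcal D_O$ is admissible, and every $h$ with excess risk at most $100\epsilon$ satisfies
$$\|h\|\le1,\qquad\langle b,h\rangle\ge\tfrac14,\qquad\|A_jh\|\le2^{j+4}\gamma\sqrt{d/B_j}.$$

Let $I_{st}$ be the Fisher information of one data point for rotating $O$ in a plane spanned by unit vectors of $V_s$ and $V_t$. The Gaussian formulas for a change of mean and of covariance give
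$$I_{10}=\gamma^2d,\qquad I_{st}=\sum_jB_j\Big(\frac{\sigma_{js}}{\sigma_{jt}}-\frac{\sigma_{jt}}{\sigma_{js}}\Big)^2\quad(s,t\ge1).\tag{1}$$
A steep block is therefore easy to distinguish from a flat one. We will join the two by a ladder of blocks whose consecutive scales differ by a factor of at most two. An accurate algorithm must then distinguish some pair of neighbors, and doing so is noisy.

### 3.3 What a Single Stage Can Accomplish

Fix a $\rho$-replicable $(k,q)$-algorithm with expected excess risk at most $\epsilon$, and an instance satisfying the hypotheses of Lemma 3.2. Assume $d_s\ge K_0qk$ for all $s\ge1$, where $K_0$ is a large absolute constant.

Draw $O$ from Haar measure and run the algorithm three times with one seed. Let $\hat h$ be the majority output, or $0$ if the outputs are all different. Given $(O,\omega)$, let $p_y$ be the probability that one run outputs $y$. Let $y^*$ be a measurably chosen maximizer of $p_y$, and put $p^*=p_{y^*}$. Replicability gives $\mathbb Ep^*\ge\mathbb E\sum_yp_y^2\ge1-\rho$. By Jensen's and Markov's inequalities, the event
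$$\mathcal E=\{\hat h=y^*\text{ and }\hat h\text{ has excess risk at most }100\epsilon\}$$
has probability at least $\mathbb E(p^*)^2-0.01\ge0.24$.

The following objects pool all three runs.

- $C_i$ is the span of the controller's vectors in stage $i$. We also set $C_{k+1}=\mathbb R\hat h$.
- $Z_i$ is the span of all vectors exchanged in stages $1,\dots,i$, with $Z_0=\{0\}$.
- $\Pi_i$ is the projection onto $Z_i^\perp$.
- $V_s^i=V_s\cap Z_i^\perp$ is the unexplored part of block $s$, and $P_s^i$ is its projection.
- $R_s^i=\|P_s^i\hat h\|$ is the length of the output in that unexplored part.

We will show that these lengths cannot shrink quickly with $i$.

**Lemma 3.3** (New vectors are spread out). Let $1\le i\le k+1$ and $s\ge1$. Outside an event of probability $O(1/d_s)$,
$$\|\Pi_{i-1}x\|\le3\sqrt{d/d_s}\;\|P_s^{i-1}x\|\qquad\text{for all }x\in C_i.$$

The next statement is the central step. If little of the output remains unexplored in one block, then the output follows a single controller vector in that block and in any statistically similar block.

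**Proposition 3.4** (Similar blocks are treated alike). Let $1\le i\le k$, $s\ge1$ and $t\ne s$, where $t=0$ is allowed only if $i=1$. Let $0<\tau\le\frac16\sqrt{d_s/d}$. On $\mathcal E$, outside an event of probability
$$O\Big(\frac{\tau^2d_t+q+\tau\rho\sqrt{nI_{st}}}{d_s}\Big),$$
some $x\in C_i$ satisfies
$$\max\big\{\|P_s^{i-1}(\hat h-x)\|,\ \|P_t^{i-1}(\hat h-x)\|\big\}\le4R_s^i/\tau .$$

*Proof sketch.* Take the logarithm of a weighted distance from $\hat h$ to $C_i$. Its Laplacian, over rotations that mix the two blocks, is large when the output treats the blocks differently. Integration by parts turns the expected Laplacian into a correlation with the score. Replicability makes that correlation small. □

**Lemma 3.5** (The first stage). Suppose $d_1\ge d/4$ and $0<\tau\le1/12$. On $\mathcal E$, outside an event of probability $O(q/d+\tau\gamma/\alpha)$, we have $R_1^1\ge\tau/32$.

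### 3.4 Training Once

**Theorem 3.6** (One stage). There is an absolute constant $c>0$ such that, whenever $\rho\le1/2$, $\alpha\le1$ and $1\le q\le cd$,
$$c\,\frac{d^{1/4}}{\sqrt\rho\,n^{1/4}}\le\mathrm{Risk}_{1,q}\le130\,\frac{d^{1/4}}{\sqrt\rho\,n^{1/4}}.$$

*Proof sketch.* By Lemma 3.5, the output lies at distance $\Omega(\sqrt\alpha)$ from the span of the exchanged vectors. The controller cannot locate the steep directions outside that span, so a constant fraction of this displacement falls in them. □

**Remark 3** (Strongly convex losses). Consider the losses $\ell+\frac\mu2\|h\|^2$, with $\ell$ as in Section 2. They satisfy the strongly convex assumptions of Arora and Zhang with gradient bound $M=2$. Suppose a $\rho$-replicable $(k,q)$-algorithm has risk at most $A/\mu$ on all such instances, for one value of $\mu$.

The rescaling $\ell(h)\mapsto\ell(th)/t$ extends this guarantee to every $\mu$. Adding the regularizer to an admissible instance gives $\mathrm{Risk}_{k,q}\le\inf_\mu(A/\mu+\mu/2)=\sqrt{2A}$. Under the hypotheses of Theorem 3.6, one stage therefore has risk $\Omega(\sqrt d/(\mu\rho\sqrt n))$. So the smoothness assumption behind the $1/n$ rate in their Remark 2 cannot be dropped for any such algorithm.

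### 3.5 Training Many Times

**Theorem 3.7** ($k$ stages). There is an absolute constant $\lambda_0$ with the following property. Suppose $\rho\le1/2$, $d/\rho^2\le n\le d^2/\rho^2$, $1\le q\le d/\log_2^4d$, and
$$\lambda:=\lfloor2^{-k}\log_2(1/\alpha)\rfloor\ge\lambda_0 .$$
Then
$$\frac{\alpha^{1-2^{-k}}}{2(4\lambda)^9}\le\mathrm{Risk}_{k,q}\le130\,\alpha^{1-2^{-k}}.$$

*Proof sketch.* Suppose the output still has an unexplored part of length $r$ after stage $i-1$. Accuracy makes the output much shorter than $r$ in a block whose slope is somewhat above $\epsilon/r$. Apply Proposition 3.4 along the ladder leading to that block. If the unexplored part after stage $i$ were much shorter than $\alpha r^2/\epsilon$, the output would follow nearly the same controller vector on every rung. That vector would be long in one block and short in another, contradicting Lemma 3.3. □

**Corollary 3.8** (Number of stages). Fix $K\ge260$. Let $\rho,n,q$ be as in Theorem 3.7, with $\alpha\le1/4$. The least $k$ with $\mathrm{Risk}_{k,q}\le K\alpha$ is $\log_2\log_2(1/\alpha)\pm O_K(1)$.

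*Proof.* If $2^k\ge\log_2(1/\alpha)$, Proposition 3.1 gives risk at most $260\alpha$. Conversely, risk at most $K\alpha$ forces $\lambda<\lambda_0$ or $2^\lambda\le2K(4\lambda)^9$. In both cases $\lambda=O_K(1)$. □

## 4 Discussion and Conclusion

In the high-dimensional regime of Theorem 3.7, the sample size needed for risk $\epsilon$ with $1,2,3,\dots$ stages is, up to logarithms, $d/\rho^2$ times
$$\epsilon^{-4},\quad\epsilon^{-8/3},\quad\epsilon^{-16/7},\quad\dots$$
These bounds concern access to shared directions. They are not lower bounds on running time.

**Open questions.** (1) Do fewer stages suffice when $n\gg d^2/\rho^2$? Our construction would then need matrices $X_j$ with less than one row. (2) Can the factor $\lambda^9$ be removed? (3) What is the tradeoff for losses with bounded smoothness, which our instances lack?

**Conclusion.** The $n^{-1/4}$ rate of training once and then rounding survives every change of equivariant optimizer and rounding scheme. Repeating the two steps improves the rate. In high dimension, repeated RERM already achieves the best exponent for each fixed number of stages.

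# Supplementary Materials

## A Detailed Proofs

**Notation.**

- $\mathrm O(V)$ is the group of orthogonal maps that fix $V^\perp$ pointwise.
- $\mathbf S$ collects the samples and tapes of the three runs.
- $p(\mathbf S\mid O)$ is the Gaussian likelihood of the $3n$ data points. It is positive and smooth in $O$.
- $T_i$ consists of the seed and everything exchanged in stages $1,\dots,i$. It determines $Z_i$ and $C_{i+1}$.

### A.1 Missing Proof in Section 3.1

*Proof of Proposition 3.1.* Let $h_S$ minimize $L_S(h)+\frac\mu2\|h-x\|^2$ on $m$ samples, with $x$ fixed. For an independent sample $S'$ and any fixed $u$,
$$\mathbb E\|h_S-h_{S'}\|\le\frac2{\mu\sqrt m},\qquad \mathbb EL_{\mathcal D}(h_S)\le L_{\mathcal D}(u)+\frac\mu2\|u-x\|^2+\frac2{\mu m}.\tag{2}$$
These standard bounds follow, after a translation, from the proofs of Lemma 3.10 and Proposition 3.13 of Arora and Zhang (2026).

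If $\alpha>1/4$, output $0$. Otherwise, first suppose $k\le\lceil\log_2\log_2(1/\alpha)\rceil$. Then $2^k\le\alpha^{-2}\le n$, so $n_i\ge2^{-i-1}n$.

If two runs agree on $x_{i-1}$, they disagree on $x_i$ with probability at most
$$\frac{2\sqrt d}{r_i}\cdot\frac2{\mu_i\sqrt{n_i}}\le\rho\,2^{(i+1)/2}4^{-i}\le\rho\,2^{-i}.$$
Summing over $i$ proves replicability.

For the risk, condition on the earlier stages and apply (2) with $u=h_{i-1}$, where $h_0=h^*$. Since $\|h_{i-1}-x_{i-1}\|\le r_{i-1}$, the excess risk is at most
$$r_k+\sum_{i=1}^k\Big(\frac{\mu_ir_{i-1}^2}2+\frac2{\mu_in_i}\Big)\le\alpha\Lambda+\sum_{i=1}^k2^{-i}\Big(128\,\alpha\Lambda+\frac1{\alpha n}\Big)\le130\,\alpha\Lambda .$$

For larger $k$, we use only $k'=\lceil\log_2\log_2(1/\alpha)\rceil$ stages, with $r_i=4^{-i}2^{1-2^i}$ and $\mu_i=16\cdot2^{i}\alpha/r_i$. The same two calculations apply. The disagreement probabilities sum to at most $\frac\rho4\sum_i2^{(1-i)/2}\le\rho$. The excess risk is at most
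$$\alpha+\sum_{i=1}^{k'}\Big(\frac{\mu_ir_{i-1}^2}{2}+\frac2{\mu_in_i}\Big),\qquad \frac{\mu_ir_{i-1}^2}{2}=128\cdot2^{-i}\cdot2\alpha,\qquad \frac2{\mu_in_i}\le4^{-i}\alpha .$$
This is $O(\alpha)$, which is all that the lower-bound comparisons require.

To obtain the stated constant for these $k$ as well, put $k''=\min\{k,\lfloor\log_2n\rfloor\}$ and run Algorithm 1, with its original parameters, for $k''$ stages only. Every batch again has $n_i\ge2^{-i-1}n$, so the first two calculations are unchanged except for the last rounding error. That error is $r_k\le\alpha\Lambda$ if $k''=k$. Otherwise it is at most $8^{-k''}\le(2/n)^3\le\alpha$. The total is again at most $130\,\alpha\Lambda$. □

### A.2 Missing Proof in Section 3.2

*Proof of Lemma 3.2.* The loss is convex and differentiable, with Lipschitz constant at most $\frac14(1+1+\frac32)<1$.

By symmetry, $\mathbb E[\xi/\|\xi\|]=\gamma'b$ for a scalar $\gamma'$ that vanishes at $\gamma=0$. Its derivative in $\gamma$ is $\mathbb E[\|(I-P_0)\xi\|^2/\|\xi\|^3]$. This lies in $[1/4,2]$ for $\gamma\le1/8$ and large $d$. Hence
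$$\gamma/4\le\gamma'\le2\gamma\le1/4 .$$
Outside the unit ball, $L_{\mathcal D_O}$ therefore increases along every ray from the origin. So $\mathcal D_O$ is admissible.

Fix $h$. With probability at least $1/4$, both $\|G_j\|_{\rm op}\le3\sqrt d$ and $\|G_jA_jh\|\ge\frac12\sqrt{B_j}\|A_jh\|$ hold. Together with Jensen's inequality, this gives
$$\tfrac18\sqrt{B_j/d}\,\|A_jh\|\le\mathbb E\|\bar X_jh\|\le\sqrt{B_j/d}\,\|A_jh\| .$$
In particular, $4L_{\mathcal D_O}(b/2)\le-\gamma'/2+\epsilon$. If $h$ has excess risk at most $100\epsilon$, then
$$\psi(\|h\|)+\sum_j2^{-j-3}\sqrt{B_j/d}\,\|A_jh\|\le\gamma'\big(\langle b,h\rangle-\tfrac12\big)+401\epsilon\le\gamma'\big(\langle b,h\rangle-\tfrac14\big).$$
The left side is nonnegative, so $\langle b,h\rangle\ge1/4$. Since $\psi(t)>t/4$ for $t>1$, we also get $\|h\|\le1$. The right side is then at most $2\gamma$, which bounds each $\|A_jh\|$ as claimed. □

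### A.3 Missing Proofs in Section 3.3

We use a standard conditioning principle.

**Fact A.1.** Suppose a compact group preserves the law of $X$, and $\phi$ is equivariant. Given $\phi(X)$, the law of $X$ is almost surely invariant under the stabilizer of $\phi(X)$.

To see this, replace $X$ by $gX$, where $g$ is Haar and independent of $X$. Given $X$ and $\phi(gX)=y$, the element $g$ is uniform on a coset $\mathrm{Stab}(y)g_0$.

**Lemma A.2** (Remaining symmetry). For $0\le i\le k$:

(a) Given $T_i$, the law of $(O,\mathbf S)$ is invariant under $\mathrm O(Z_i^\perp)$.

(b) Given $(O,T_i)$, the law of $\mathbf S$ is invariant under $\prod_{s\ge1}\mathrm O(V_s^i)$.

*Proof.* Both claims hold for $i=0$ by construction. Given $T_{i-1}$, the controller's stage-$i$ vectors and messages are fixed. Restrict the group for stage $i-1$ to the elements that fix these vectors. Under this subgroup, the trainer's reply vectors are equivariant and its messages are invariant. Fact A.1 gives the claims for $i$. □

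*Proof of Lemma 3.3.* Condition on $T_{i-1}$ and on $D=\dim V_s^{i-1}$, which is at least $d_s-6qk\ge d_s/2$. By Lemma A.2(a), $V_s^{i-1}$ is a uniformly random $D$-dimensional subspace of $Z_{i-1}^\perp$. The subspace $\Pi_{i-1}C_i$ is fixed and has dimension at most $3q$.

We now use the subspace form of the Johnson–Lindenstrauss lemma (Vershynin, 2018, Lemma 5.3.2, with a net argument). For an absolute $c_1>0$, a random rank-$D$ projection $P$ in $\mathbb R^N$ satisfies $\|Px\|\ge\frac12\sqrt{D/N}\|x\|$ throughout any fixed subspace of dimension at most $c_1D$, except with probability $2e^{-c_1D}$. Since $N\le d$, the lemma follows. □

Let $\widetilde R_s^i$ be the length of the projection of $\hat h$ onto $\widetilde V=V_s^{i-1}\cap C_i^\perp$. Equivalently,
$$\widetilde R_s^i=\operatorname{dist}(P_s^{i-1}\hat h,\,P_s^{i-1}C_i).$$

**Lemma A.3** (Replies explore little). For $1\le i\le k$ and $s\ge1$,
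$$\mathbb P[\hat h=y^*\text{ and }R_s^i<\widetilde R_s^i/2]\le8q/d_s .$$

*Proof.* Condition on $(O,T_{i-1})$, which fixes $y^*$ and $\widetilde V$. The subspace $V_s^i$ consists of the vectors of $\widetilde V$ orthogonal to the $3q$ replies. By Lemma A.2(b) and equivariance, its law is invariant under $\mathrm O(\widetilde V)$. Passing from $\widetilde V$ to $V_s^i$ therefore removes an expected fraction at most $3q/\dim\widetilde V\le6q/d_s$ of the squared projection of $y^*$. Apply Markov's inequality at level $3/4$. □

**Lemma A.4** (Majority of three). Let $(\Xi_y)_{y\in\mathbb R^d}$ be jointly measurable random variables with $\Xi_0=0$. Suppose that, given $(O,\omega)$, each $\Xi_y$ has mean zero and second moment at most $\nu^2$. Then $|\mathbb E\,\Xi_{\hat h}|\le2\sqrt3\,\rho\nu$.

*Proof.* Condition on $(O,\omega)$. Almost surely, $\hat h$ is $0$ or one of the countably many $y$ with $p_y>0$. We have $\mathbb P[\hat h=y]\le3p_y^2$ for $y\ne0$, and $\mathbb P[\hat h\ne y^*]\le3(1-p^*)^2$. Since $\Xi_{y^*}$ is centered,
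$$\mathbb E\,\Xi_{\hat h}=\sum_{y\ne y^*}\mathbb E[\Xi_y\mathbf 1\{\hat h=y\}]-\mathbb E[\Xi_{y^*}\mathbf 1\{\hat h\ne y^*\}].$$
By Cauchy–Schwarz, the sum and the last term each have absolute value at most $\sqrt3\,\nu(1-p^*)$. Now average, using $\mathbb E(1-p^*)\le\rho$. □

*Proof of Proposition 3.4.* Write $P=P_s^{i-1}$ and $Q=P_t^{i-1}$, with ranks $D\ge d_s/2$ and $D'\ge d_t/2$. We work in $Y=V_s^{i-1}\oplus V_t^{i-1}$. Let $\bar h$ and $W$ be the projections of $\hat h$ and $C_i$ onto $Y$. Define
$$N=P+\tau^2Q,\qquad\Phi=\min_{w\in W}(\bar h-w)^\top N(\bar h-w),$$
and let $w$ attain the minimum. If $\Phi>0$, put
$$\Psi=\log\Phi,\qquad u=\frac{P(\bar h-w)}{\sqrt\Phi},\qquad v=\frac{Q(\bar h-w)}{\sqrt\Phi},$$
so that $\|u\|^2+\tau^2\|v\|^2=1$. If $\Phi=0$, put $\Psi=0$ and $u=v=0$. Let $\zeta=\tau^2\|v\|^2$ and $\beta=1-\tau^2$. Steps 1–3 bound $\mathbb E\zeta$, and Step 4 concludes.

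**Step 1: The Laplacian.** Let $f$ and $e$ range over orthonormal bases of $V_s^{i-1}$ and $V_t^{i-1}$. Let $\partial_{fe}$ denote differentiation at $\theta=0$ along
$$O\mapsto\exp\big(\theta(ef^\top-fe^\top)\big)O,$$
with $\mathbf S$ and $\omega$ held fixed. This motion leaves $Y,W,\bar h$ unchanged. Along it,
$$\dot N=\beta(ef^\top+fe^\top),\qquad\ddot N=2\beta(ee^\top-ff^\top).$$

For a fixed matrix $H$ with independent columns in $Y$, put $M_H=H(H^\top NH)^{-1}H^\top$ and $F_H=\log\det(H^\top NH)$. The first two derivatives of $F_H$ are $\operatorname{tr}(M_H\dot N)$ and $\operatorname{tr}(M_H\ddot N)-\operatorname{tr}(M_H\dot NM_H\dot N)$. Hence $\partial_{fe}F_H=2\beta f^\top M_He$, and
$$\frac1{2\beta}\sum_{f,e}\partial_{fe}^2F_H=D\operatorname{tr}(QM_H)-D'\operatorname{tr}(PM_H)-\beta\|PM_HQ\|_F^2-\beta\operatorname{tr}(PM_H)\operatorname{tr}(QM_H).$$

Suppose $\Phi>0$. Let $H$ be a basis of $W$ and write $M=M_H$. The Schur complement formula gives $\Psi=F_{[H,\bar h]}-F_H$. The vector $u+v$ has unit $N$-norm and is $N$-orthogonal to $W$, so $M_{[H,\bar h]}=M+(u+v)(u+v)^\top$. Subtracting gives
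$$\partial_{fe}\Psi=2\beta\langle f,u\rangle\langle e,v\rangle\tag{3}$$
and
$$\frac1{2\beta}\sum_{f,e}\partial_{fe}^2\Psi=D\|v\|^2-D'\|u\|^2-\beta\Big(2u^\top Mv+2\|u\|^2\|v\|^2+\|u\|^2\operatorname{tr}(QM)+\|v\|^2\operatorname{tr}(PM)\Big).$$

We have $0\preceq M\preceq N^{-1}$ and $\operatorname{tr}(NM)=\dim W\le3q$. Therefore:

- $2\tau^2|u^\top Mv|\le2\tau\|u\|\|v\|\le1$;
- $2\tau^2\|u\|^2\|v\|^2\le1/2$;
- $\tau^2\|u\|^2\operatorname{tr}(QM)+\tau^2\|v\|^2\operatorname{tr}(PM)\le\operatorname{tr}(NM)\le3q$.

Consequently,
$$\frac{\tau^2}{2\beta}\sum_{f,e}\partial_{fe}^2\Psi\ge\frac{d_s}2\,\zeta-\tau^2d_t-5q.\tag{4}$$
The case $\Phi=0$ means $\bar h\in W$, which the motion preserves. So (3) and (4) hold trivially in that case.

**Step 2: Integration by parts.** Define the score $\mathrm{sc}(f,e)=\partial_{fe}\log p(\mathbf S\mid O)$. It extends to a bilinear form on $V_s\times V_t$.

Fix $(\mathbf S,\omega)$, and hence the whole transcript. The map $O\mapsto Y$ is equivariant under $\mathrm O(Z_{i-1}^\perp)$. By Fact A.1, Haar measure on $O$, conditioned on $Y$, is invariant under $\mathrm O(Y)$. It is thus a mixture of uniform measures on orbits $\{gO:g\in\mathrm O(Y)\}$.

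On one orbit, use the bases $gf,ge$ at the point $gO$. Each $\partial_{fe}$ then generates right translations of $g$, which preserve Haar measure. So $\partial_{fe}(p\,\partial_{fe}\Psi)$ integrates to zero over the orbit. Sum over $f,e$ and integrate over orbits, $\mathbf S$ and $\omega$. This is legitimate because the derivatives of $\Psi$ are bounded and the score is integrable. By (3),
$$\mathbb E\sum_{f,e}\partial_{fe}^2\Psi=-2\beta\,\mathbb E\,\mathrm{sc}(u,v).\tag{5}$$

**Step 3: Replicability bounds the score.** For fixed $y$, define $u_y,v_y$ as above with $y$ in place of $\hat h$. Put $\Xi_y=\mathrm{sc}(u_y,v_y)$, so that $\Xi_0=0$. The vectors $u_y,v_y$ are determined by $(O,T_{i-1})$, and $\|u_y\|\|v_y\|\le1/(2\tau)$.

Let $g$ belong to the group in Lemma A.2(b) for stage $i-1$. Since $g$ preserves $\mathcal D_O$, replacing $\mathbf S$ by $g\mathbf S$ replaces $\mathrm{sc}(f,e)$ by $\mathrm{sc}(g^\top f,g^\top e)$. Averaging over $g$ shows that, given $(O,T_{i-1})$, the variable $\Xi_y$ has mean zero and second moment
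$$\frac{\|u_y\|^2\|v_y\|^2}{DD'}\;\mathbb E\Big[\sum_{f,e}\mathrm{sc}(f,e)^2\,\Big|\,O,T_{i-1}\Big].$$
When $t=0$ we have $D'=1$, and averaging over $\mathrm O(V_s)$ alone gives the same formula.

The sum is at most the corresponding sum over bases of $V_s$ and $V_t$. Given $(O,\omega)$, that larger sum has mean $3nI_{st}d_sd_t$. Lemma A.4 therefore applies with $\nu^2=3nI_{st}/\tau^2$ and gives
$$|\mathbb E\,\mathrm{sc}(u,v)|\le6\rho\sqrt{nI_{st}}/\tau .$$
Combining this with (4), (5) and Markov's inequality,
$$\mathbb P[\zeta>1/2]\le\frac4{d_s}\big(\tau^2d_t+5q+6\tau\rho\sqrt{nI_{st}}\big).$$

**Step 4: The common vector.** Work on $\mathcal E$, excluding $\{\zeta>1/2\}$ and the exceptional events of Lemmas 3.3 and A.3. Choose $x\in C_i$ whose projection onto $Y$ is $w$. Since $\zeta\le1/2$,
$$\tau\|Q(\hat h-x)\|\le\|P(\hat h-x)\|.\tag{6}$$
For each $x'\in C_i$, Lemma 3.3 and the bound on $\tau$ give $\tau\|Qx'\|\le\frac12\|Px'\|$. Optimality of $w$ then gives
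$$|\langle P(\hat h-x),Px'\rangle|=\tau^2|\langle Q(\hat h-x),Qx'\rangle|\le\tfrac12\|P(\hat h-x)\|\,\|Px'\| .$$
So the component of $P(\hat h-x)$ in $PC_i$ has at most half its length. The orthogonal component has length $\widetilde R_s^i$. Hence $\|P(\hat h-x)\|\le2\widetilde R_s^i\le4R_s^i$, and (6) finishes the proof. □

*Proof of Lemma 3.5.* Apply Proposition 3.4 with $(i,s,t)=(1,1,0)$, and Lemma 3.3 with $i=s=1$. By (1), their exceptional events have total probability $O(q/d+\tau\gamma/\alpha)$.

On the rest of $\mathcal E$, suppose $R_1^1<\tau/32$. Then some $x\in C_1$ has $\|P_1(\hat h-x)\|\le1/8$ and $|\langle b,\hat h-x\rangle|\le1/8$. Lemmas 3.2 and 3.3 give $\langle b,x\rangle\ge1/8$ and $\|x\|\le6\|P_1x\|\le7$. So the projection of $b$ onto $C_1$ has length at least $1/56$.

However, $b$ is uniform on the sphere and independent of $C_1$. The squared projection has mean at most $3q/d$, so this event has probability $O(q/d)$. □

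### A.4 Missing Proof in Section 3.4

*Proof of Theorem 3.6.* The upper bound is Proposition 3.1. Suppose an algorithm has risk at most $\epsilon=c\sqrt\alpha$. Use the instance with
$$J=2,\qquad d_1,d_2\ge d/4,\qquad B_2=d,\qquad\sigma_{20}=\sigma_{21}=\epsilon,\qquad\sigma_{22}=1 .$$
Since $1\le q\le cd$, the standing assumptions of Section 3.3 hold for small $c$.

Apply Lemma 3.5 with $\tau=\sqrt\alpha/12$, and Lemma 3.3 with $i=s=2$. Their exceptional events have total probability $O(c)$, which is below $0.24$ for small $c$. At any remaining point of $\mathcal E$,
$$\frac{\sqrt\alpha}{384}\le R_1^1\le\|\Pi_1\hat h\|\le6\|P_2\hat h\|\le6\|A_2\hat h\|\le384\cdot10^4\,c\sqrt\alpha .$$
This is false for small $c$. □

### A.5 Missing Proof in Section 3.5

*Proof of Theorem 3.7.* The upper bound is Proposition 3.1. Throughout, $\lambda_0$ is taken sufficiently large.

**Step 1: Parameters.** Define
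$$\epsilon=\frac{\alpha2^\lambda}{(4\lambda)^9},\qquad m_i=2^i\lambda,\qquad r_i=2^{9i+\lambda-m_i},\qquad\eta_i=\frac{m_i^2\epsilon}{r_{i-1}}=\frac{\alpha2^{m_{i-1}}}{512\,m_i^7}.$$
Direct substitution gives
$$r_0=1,\qquad r_i=\frac{\alpha\,r_{i-1}^2}{m_i^9\,\epsilon}.\tag{7}$$
Since $2^{m_k}\le1/\alpha$, we have
$$\alpha\le\epsilon\le\gamma\le\eta_1\le\dots\le\eta_{k+1}\le1/8 .$$
Also $2^\lambda\ge\frac12\alpha^{-2^{-k}}$, so it suffices to rule out risk at most $\epsilon$. Suppose an algorithm achieves it.

**Step 2: The ladder.** The hypothesis $n\le d^2/\rho^2$ says $\alpha^2d\ge1$. Put $J=m_{k+1}$. Then $J\le2\log_2(1/\alpha)\le\log_2d$, so $q/d\le J^{-4}$.

Set $d_s=\lfloor d/(2s^2)\rfloor$ for $2\le s\le J$, and give the remaining dimensions to $V_1$. Then $d_s\ge d/(4s^2)\ge K_0qk$ for every $s\ge1$. For $2\le j\le k+1$, set
$$B_j=\lceil\eta_j^2d\rceil\le2\eta_j^2d,\qquad\sigma_{js}=2^{-\min\{(m_j-s)_+,\;m_{j-1}\}} .$$
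Thus $\sigma_{js}$ doubles at each step from $s=m_{j-1}$ to $s=m_j$, where it equals 1. It is constant elsewhere.

We have $\sigma_{j0}\sqrt{B_j/d}\le\alpha\le\epsilon$, so Lemma 3.2 applies. On $\mathcal E$ it gives, for $2\le j\le k+1$,
$$6m_j\|P_{m_j}\hat h\|\le\frac{6m_j2^{j+4}\gamma}{\eta_j}=\frac{96\cdot10^4}{\lambda}\,r_{j-1}\le\frac{r_{j-1}}2 .\tag{8}$$
At most one $j$ contributes to $I_{s,s+1}$ in (1). Hence
$$I_{s,s+1}\le5\eta_i^2d\qquad\text{for }1\le s<m_i .$$

**Step 3: Exceptional events.** Let $\tau_i=\alpha/(m_i^4\eta_i)\le m_i^{-4}$. Exclude the exceptional events of:

- Lemma 3.5 with $\tau=\tau_1$;
- Proposition 3.4 with $t=s+1$ and $\tau=\tau_i$, for $2\le i\le k$ and $1\le s<m_i$;
- Lemma 3.3, for $2\le i\le k+1$ and $1\le s\le m_i$.

Each event with index $i$ has probability
$$O\big(m_i^2(\tau_i^2+q/d+\tau_i\eta_i/\alpha)\big)=O(m_i^{-2}).$$
Their union has probability $O(\sum_i1/m_i)=O(1/\lambda)<0.24$. Fix a point of $\mathcal E$ outside it. At this point, for $2\le i\le k+1$,
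$$\|\Pi_{i-1}x\|\le6m_i\|P_s^{i-1}x\|\qquad(x\in C_i,\ 1\le s\le m_i).\tag{9}$$

**Step 4: Induction over stages.** Let $R^i=\max_{1\le s\le m_i}R_s^i$. We claim that $R^i\ge r_i$ for $1\le i\le k$. For $i=1$, Lemma 3.5 and (7) give
$$R^1\ge\frac{\tau_1}{32}=\frac{\alpha}{32\,m_1^6\epsilon}\ge r_1 .$$

Let $2\le i\le k$, and write $m=m_i$ and $a=4R^i/\tau_i$. For each $1\le s<m$, Proposition 3.4 supplies $x_s\in C_i$ with
$$\|P_s^{i-1}(\hat h-x_s)\|\le a,\qquad\|P_{s+1}^{i-1}(\hat h-x_s)\|\le a .$$
Both $x_s$ and $x_{s+1}$ approximate $\hat h$ in block $s+1$. So (9) gives
$$\|\Pi_{i-1}(x_s-x_{s+1})\|\le12ma\qquad(1\le s\le m-2).$$
At the top of the ladder, (8) and (9) give
$$\|\Pi_{i-1}x_{m-1}\|\le6m\big(a+\|P_m\hat h\|\big)\le6ma+r_{i-1}/2 .$$
Summing along the ladder, for every $1\le s<m$,
$$R_s^{i-1}\le a+\|\Pi_{i-1}x_s\|\le12m^2a+r_{i-1}/2 .$$
By the induction hypothesis, the left side is at least $r_{i-1}$ for some $s\le m_{i-1}$. Hence $a\ge r_{i-1}/(24m^2)$, and by (7),
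$$R^i\ge\frac{\tau_ir_{i-1}}{96\,m^2}=\frac{\alpha\,r_{i-1}^2}{96\,m^8\epsilon}\ge r_i .$$

**Step 5: The output.** Since $\hat h\in C_{k+1}$, inequalities (8) and (9) give
$$r_k\le R^k\le\|\Pi_k\hat h\|\le6m_{k+1}\|P_{m_{k+1}}\hat h\|\le r_k/2 ,$$
a contradiction. □
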